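\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\FA}{\mathfrak A}
\newcommand{\B}{\mathbb B^d}

\begin{document}
\begin{frontmatter}
\title{Feature Qualification by Trained Deep Nets:\\ A Path-Counting Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine for which network structures the approximation rates of fully trained deep nets reveal the smoothness of the target. The activation is the ReLU or the ramp sigmoid, the structure is any directed acyclic graph, and neither the depth nor the weights are restricted. If the structure has $P$ input--output paths, then every net on it has at most $3P^{5/2}$ linear pieces along a line, and some net on it is a sawtooth with at least $P^{c}$ pieces, where $c>0$ is absolute. It follows that a family of structures admits an inverse theorem if and only if its number of paths grows polynomially with its size. In particular, tree nets of arbitrary depth admit one in every dimension. For sub-logarithmic depth we find the exact exponent of the inverse theorem. We also prove that a family qualifies smoothness exactly when it has no square gate of super-polynomial accuracy, which turns the dilemma between versatility and feature qualification into a theorem.
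\end{abstract}
\end{frontmatter}

\section{Introduction}

The approximation theory of deep nets consists mostly of direct theorems, in which a feature of the target, such as smoothness \cite{yarotsky} or radialness \cite{chui}, implies a rate. Cao and Lin \cite{caolin} studied the opposite implication under the name of feature qualification, and pointed to a dilemma: the more kinds of functions a class of nets approximates quickly, the less a fast rate says about the target. Their remedy is to give up training. They fix the inner weights of a sigmoid net with two hidden layers and study inverse theorems for the resulting linear operator. This leaves open how far deep nets really have to be narrowed. Inverse inequalities for trained nets are also singled out as a major problem in the survey \cite{dhp}.

The purpose of this paper is to answer that question for smoothness, when the activation is the ReLU or the ramp sigmoid. Existing results suggest that depth is the obstacle. The best inverse theorem for trained deep ReLU nets loses a factor proportional to the depth, and there is none for the class of all deep ReLU nets \cite{gknv}. We show that the deciding quantity is instead the number $P$ of paths from the input to the output. For every structure,
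\begin{equation}\label{intro}
P^{1/114}\ \le\ \text{largest number of linear pieces along a line}\ \le\ 3P^{5/2}.
\end{equation}
The upper bound does not involve the depth, whereas counting layer by layer costs a factor exponential in it. The lower bound holds for every graph, however sparse or irregular, and is attained by an exact sawtooth.

Three results on feature qualification follow. First, a family of structures has an inverse theorem if and only if $P$ is bounded by a power of the size, and that power determines the exponent of the inverse theorem up to absolute constants. Second, for sub-logarithmic depth it determines the exponent exactly. Third, the families without an inverse theorem are precisely those that approximate $\|x\|_2^2$ faster than every power along a sequence of sizes. Such a square gate is the standard tool behind direct theorems for deep ReLU nets, so no choice of structure escapes the dilemma of \cite{caolin}.

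Section \ref{sec2} gives the definitions and reviews earlier work. Section \ref{sec3} states \eqref{intro} and the resulting Bernstein inequality, and Section \ref{sec4} treats feature qualification. Section \ref{sec5} contains the combinatorial core of the argument. The theorems are proved in Section \ref{sec6}.

\section{Deep Nets: Structures, Paths and Feature Qualification}\label{sec2}

Throughout, $\sigma$ is the ReLU $t_+=\max\{t,0\}$ or the ramp sigmoid $\min\{t_+,1\}$, and $\B$ is the closed unit ball of $\mathbb R^d$, $d\ge1$.

\begin{definition}
A structure $\A$ is a finite directed acyclic graph without multiple edges that has exactly one source $s$ and exactly one sink $o\neq s$. The other vertices are neurons. A net on $\A$ is a function $\mathcal N$ given by
\[
z_s=x\in\mathbb R^d,\qquad
z_v=\sigma\Big(b_v+\sum_{u\to v}w_{uv}\cdot z_u\Big),\qquad
\mathcal N(x)=b_o+\sum_{u\to o}w_{uo}\cdot z_u ,
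\]
where $v$ runs over the neurons, $w_{uv}\in\mathbb R^d$ if $u=s$, and all other parameters are arbitrary real numbers. The size $|\A|$ is the number of edges, the depth $L(\A)$ is the largest number of neurons on a path, and $P(\A)$ is the number of paths from $s$ to $o$.
\end{definition}

The number of tunable parameters lies between $|\A|$ and $(d+1)|\A|$. Sparse connections and skip connections are allowed. A fully connected net with widths $d_1,\dots,d_L$ has $P=d_1\cdots d_L$. We call $\A$ a \emph{tree structure} if every neuron has exactly one outgoing edge, as in the nets of \cite{chui}. In that case $P(\A)\le|\A|$.

Let $\FA$ be any nonempty family of structures. Denote by $\mathcal H_n(\FA)$ the set of sums of nets on structures from $\FA$ whose sizes add up to at most $n$, the empty sum being $0$. For $1\le p\le\infty$, put
\[
E_n(f)_p=\inf_{F\in\mathcal H_n(\FA)}\|f-F\|_{L^p(\B)}.
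\]
We measure smoothness by the modulus
\[
\omega_2(f,h)_\tau=\sup_{\|y\|_2\le h}\|\Delta_y^2f\|_{L^\tau(\Omega_y)},\qquad
\Delta_y^2f(x)=f(x)-2f(x+y)+f(x+2y),
\]
where $\Omega_y=\{x: x,\,x+2y\in\B\}$ and $0<\tau<\infty$. The estimate $\omega_2(f,h)_\tau=\mathcal O(h^\alpha)$ places $f$ in the Besov space $B^\alpha_{\tau,\infty}$. As for free-knot splines \cite[Chap.~12]{dl}, one has to allow $\tau<p$, because trained neurons can be arbitrarily steep.

\begin{definition}
The family $\FA$ qualifies smoothness in $L^p$ with loss $\lambda\ge1$ if, for all $f\in L^p(\B)$ and $\theta>0$,
\[
E_n(f)_p=\mathcal O(n^{-\theta})\quad\Longrightarrow\quad
\omega_2(f,h)_\tau=\mathcal O(h^{\theta/\lambda})\ \text{ for some }\tau>0 .
\]
The qualification loss $\Lambda_p(\FA)$ is the infimum of such $\lambda$. The path exponent $\pi(\FA)$ is the infimum of the numbers $a\ge1$ with $\sup_{\A\in\FA}P(\A)/|\A|^a<\infty$. In both cases $\inf\emptyset=\infty$.
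\end{definition}

The closest earlier work is that of Gribonval, Kutyniok, Nielsen and Voigtlaender \cite{gknv}. For $d=1$ and the class of all ReLU nets with $L$ hidden layers, they proved an inverse theorem with the sharp loss $\lceil L/2\rceil$. They also showed that none exists when all depths and all connections are allowed. We use their route from counts of linear pieces to inverse theorems, and their idea of sawtooth counterexamples. The inverse theorems in \cite{caolin,qian} and the recent ones in \cite{lmsx} concern nets whose inner weights are prescribed. Counts of linear pieces in terms of widths and depth, with matching examples for fully connected nets, go back to \cite{montufar,telgarsky,serra}. We know of no earlier two-sided estimate valid for every structure. Table \ref{tab} lists some cases of our results.

\begin{table}[h]
\caption{Path exponents and qualification losses, for all $d$ and $p$}\label{tab}
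\begin{center}
\begin{tabular}{|l|c|c|}
\hline Family of structures & $\pi$ & $\Lambda_p$\\
\hline all structures of depth at most $L$ (\cite{gknv} for $d=1$) & $\lceil L/2\rceil$ & $\lceil L/2\rceil$\\
\hline fully connected, $L\ge2$ layers of equal width & $L/2$ & $L/2$\\
\hline tree structures of sub-logarithmic depth & $1$ & $1$\\
\hline all tree structures & $1$ & in $[\log_23,\,5/2]$\\
\hline at most $k$ branching neurons per path, any depth & $k+1$ & in $[k+1,\,5(k+1)/2]$\\
\hline fully connected, width two, any depth & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Bernstein Inequality for Arbitrary Structures}\label{sec3}

Let $B(\A)$ be the largest number of linear pieces of a net on $\A$ restricted to a line segment. For $q\in\mathbb N$, the sawtooth
\[
T_q(t)=\operatorname{dist}(qt,2\mathbb Z),\qquad 0\le t\le1,
\]
has $q$ linear pieces, each running between $0$ and $1$, and $T_q\circ T_{q'}=T_{qq'}$. We say that $\A$ \emph{realizes} $T_q$ if some univariate net on $\A$ equals $T_q$ on $[0,1]$. Let $S(\A)$ be the largest power $2^J$ such that $\A$ realizes each of $T_1,T_2,T_4,\dots,T_{2^J}$. Our main result is the following.

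\begin{theorem}\label{thm:main}
For every structure $\A$,
\[
P(\A)^{1/114}\le S(\A)\le B(\A)\le 3P(\A)^{5/2}.
\]
\end{theorem}

Thus a quantity that can be computed in one pass through the graph determines, up to absolute powers, how much a net can oscillate. When the depth is small compared with $\log P$, both exponents can be replaced by $1+o(1)$. At logarithmic depth this is no longer so.

\begin{theorem}\label{thm:small}
(i) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for every structure $\A$,
\[
P(\A)\le C_\varepsilon^{L(\A)}S(\A)^{1+\varepsilon},\qquad B(\A)\le3^{L(\A)}P(\A).
\]
(ii) For every $k\ge0$ there is a tree structure with $2^k$ paths, size less than $5\cdot2^k$ and depth at most $3k$ that realizes $T_{3^k}$.
\end{theorem}

Theorem \ref{thm:main} gives a Bernstein inequality whose constant involves neither the weights nor the depth.

\begin{corollary}\label{cor:bern}
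Let $\beta(\A)$ be the least number such that
$\|\nabla\mathcal N\|_{L^1(\B)}\le\beta(\A)\|\mathcal N\|_{L^\infty(\B)}$
for all nets $\mathcal N$ on $\A$. Then
\[
c_dP(\A)^{1/114}\le\beta(\A)\le C_dP(\A)^{5/2},
\]
with positive constants depending only on $d$.
\end{corollary}

It also extends the depth separation of Telgarsky \cite{telgarsky} to arbitrary pairs of structures. In the next statement $\A'$ may be much deeper and much larger than $\A$.

\begin{corollary}\label{cor:sep}
If $P(\A)>3^{114}P(\A')^{285}$, then some net on $\A$ maps $\B$ into $[0,1]$ and has uniform distance at least $1/2$ from every net on $\A'$.
\end{corollary}

\section{Feature Qualification by Trained Deep Nets}\label{sec4}

The first theorem of this section is an inverse theorem that needs no a-priori information on the target, together with its converse.

\begin{theorem}\label{thm:inverse}
Let $\FA$ be a family of structures, $d\ge1$ and $1\le p\le\infty$.

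(i) Suppose that $P(\A)\le C|\A|^a$ on $\FA$ for some $a\ge1$. If $f\in L^p(\B)$ and $E_n(f)_p=\mathcal O(n^{-\theta})$ with $\theta>0$, then
\[
\omega_2(f,h)_\tau=\mathcal O(h^\alpha),\qquad \alpha=\frac{2\theta}{5a},
\]
for every $\tau$ with $1/\tau>\alpha+1/p$.

(ii) We always have $\pi(\FA)/114\le\Lambda_p(\FA)\le5\pi(\FA)/2$.

(iii) If $L(\A)=o(\log|\A|)$ as $|\A|\to\infty$ in $\FA$, then $\Lambda_p(\FA)=\pi(\FA)$.

(iv) For the family of all tree structures, $\log_23\le\Lambda_p\le5/2$.
\end{theorem}

Table \ref{tab} follows by counting paths. A path through $m\le L$ neurons is determined by $\lceil m/2\rceil$ of its edges, and fully connected nets with widths $N,1,N,1,\dots$ attain this order. With $L\ge2$ layers of width $N$ there are $N^L$ paths and about $N^2$ edges. Call a neuron branching if it has at least two outgoing edges. A path is determined by its first edge and the edges by which it leaves branching neurons, so $k$ of these per path give $P\le|\A|^{k+1}$. The lower bounds in that row come from the widths $N,1,\dots,1,N$ with $2k+1$ layers and part (iii). So the loss is governed by how often the outputs of neurons are reused along a path, and arbitrarily many further layers change it by at most a constant factor.

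The second theorem shows what qualification costs.

\begin{theorem}\label{thm:dilemma}
Let $Q(x)=\|x\|_2^2$. Every family $\FA$ satisfies exactly one of the following.

(I) $\pi(\FA)<\infty$. Then $\FA$ qualifies smoothness with finite loss in every $L^p$, and $E_n(Q)_\infty\ge c\,n^{-5a}$ for every $a>\pi(\FA)$, with $c>0$ independent of $n$.

(II) $\pi(\FA)=\infty$. Then $\liminf_{n\to\infty}n^kE_n(Q)_\infty=0$ for every $k$. Moreover, there is an $f\in C(\B)$ with $E_n(f)_\infty=\mathcal O(n^{-k})$ for every $k$, although $\omega_2(f,h)_\tau=\mathcal O(h^\alpha)$ fails for all $\alpha,\tau>0$.
\end{theorem}

In other words, the structures that can extract the radial feature $\|x\|_2^2$ with super-polynomial accuracy are exactly those whose polynomial rates say nothing about smoothness. Two remarks describe the limits of these results.

\begin{remark}
The exponents $1/114$ and $5/2$ are not optimized. By Theorem \ref{thm:small}(ii), the best upper exponent is at least $\log_23\approx1.585$. We have not determined it.
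\end{remark}

\begin{remark}
The upper bound uses that $\sigma$ has a single non-constant piece. It fails for $\sigma(t)=|t|$, since a chain of $L$ such neurons has one path and realizes $T_{2^L}$. We make no claim about the logistic sigmoid used in \cite{caolin}. Also, radialness itself cannot be qualified by the rates of trained nets, because adding one neuron to the target destroys radialness and preserves every polynomial rate.
\end{remark}

\section{Stepping Stone: Counting Kinks and Building Sawtooth Functions}\label{sec5}

A \emph{kink} of a continuous piecewise linear function on an interval is an interior point near which the function is not affine. We write $K(F)$ for the number of kinks of $F$.

\subsection{Kinks of formulas}

Fix a compact interval $\mathbb J$. For real $a\le b$ write $[y]_a^b=\min\{\max\{y,a\},b\}$. A \emph{formula with one leaf} is a function $[\ell]_a^b$ on $\mathbb J$ with $\ell$ affine. If $F_1,F_2$ are formulas with $n_1,n_2$ leaves, then $[F_1+F_2]_a^b$ is a \emph{formula with $n_1+n_2$ leaves}.

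If $F$ is a formula with $n$ leaves, then so are $[F]_a^b$ and $wF+c$ for all real $w,c$. Indeed, two successive truncations are again a truncation, and $w[y]_a^b+c$ is a truncation of $wy+c$, so affine maps can be pushed down to the leaves.

The next proof splits a formula at a central node, an idea due to Spira \cite{spira} and Brent \cite{brent}. The point is that the whole chain of truncations above that node can be treated in one step.

\begin{lemma}\label{lem:formula}
A formula $F$ with $n$ leaves satisfies $K(F)\le3n^{5/2}-1$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$ there are at most two kinks. Let $n\ge2$, and let $F_0$ be a minimal subformula with more than $3n/5$ leaves. It is not a leaf. Going from $F_0$ up to $F$, we can write
\[
F_0=[u_1+u_2]_{a_0}^{b_0},\qquad F_i=[F_{i-1}+v_i]_{a_i}^{b_i}\quad(1\le i\le m),\qquad F_m=F,
\]
with $m\ge0$. Let $n_1,n_2$ be the numbers of leaves of $u_1,u_2$, and let $n_0$ be the total number of leaves of $v_1,\dots,v_m$. Then
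\begin{equation}\label{sizes}
n_0+n_1+n_2=n,\qquad n_1,n_2\le3n/5,\qquad n_0\le2n/5 .
\end{equation}
Put $A_i=u_1+u_2+v_1+\dots+v_i$, and consider the closed set
\[
I=\{t\in\mathbb J:\ a_i\le A_i(t)\le b_i\ \text{ for all }0\le i\le m\}.
\]
On $I$ no truncation in the chain has any effect, so $F=A_m$ there.

\emph{Kinks in $I$.} Let $Z$ be the set of all kinks of $u_1,u_2,v_1,\dots,v_m$. It cuts $\mathbb J$ into $|Z|+1$ closed intervals, on each of which all the $A_i$ are affine. Hence $I$ meets each of them in an interval, possibly empty or a single point, on which $F$ is affine. So $I$ contains at most $2(|Z|+1)$ kinks of $F$.

\emph{Kinks outside $I$.} Define $F_i^-$ and $F_i^+$ by the same recursion as $F_i$, starting from the constants $F_0^-=a_0$ and $F_0^+=b_0$, and let $F^\pm=F_m^\pm$. By monotonicity,
\[
a_i\le F_i^-\le F_i\le F_i^+\le b_i .
\]
Let $t\notin I$, and let $i$ be the first index with $A_i(t)\notin[a_i,b_i]$. Then $F_i(t)=[A_i(t)]_{a_i}^{b_i}$ equals $a_i$ or $b_i$. Hence it equals $F_i^-(t)$ or $F_i^+(t)$, and therefore $F(t)\in\{F^-(t),F^+(t)\}$.

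Suppose that an interior point $t\notin I$ is a kink of neither $F^-$ nor $F^+$. Near $t$, the function $F^+-F^-$ is affine and nonnegative, so it is either positive or identically zero there. In both cases continuity forces $F$ to coincide with one of $F^\pm$ near $t$, and $t$ is not a kink of $F$. We conclude that
\[
K(F)\le2(|Z|+1)+K(F^-)+K(F^+).
\]

The functions $F^\pm$ are constants if $m=0$, and formulas with $n_0$ leaves otherwise. The induction hypothesis gives $K(F^\pm)\le3n_0^{5/2}$ and $|Z|\le3(n_1^{5/2}+n_2^{5/2}+n_0^{5/2})-2$. Therefore
\[
K(F)\le3\big(2n_1^{5/2}+2n_2^{5/2}+4n_0^{5/2}\big)-2 .
\]
The bracket is convex, so its maximum under \eqref{sizes} is attained at a vertex. Up to exchanging $n_1$ and $n_2$, the vertices are $(n_1,n_2,n_0)=(3n/5,2n/5,0)$ and $(3n/5,0,2n/5)$. Since $2(3/5)^{5/2}+4(2/5)^{5/2}<0.97$, the bracket is at most $n^{5/2}$.
\end{proof}

\subsection{Sawtooth functions on an arbitrary graph}

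In this subsection the input is $t\in[0,1]$. On a bounded range the ReLU is a rescaled ramp, so it suffices to treat the ReLU. Edges that are not mentioned get weight zero. A neuron with a large bias passes on its input sum plus a constant, and later biases can remove that constant. We shall use the identity
\begin{equation}\label{saw}
T_q(t)=\sum_{i=0}^{q-1}c_i(\xi-i)_+,\qquad \xi=qt,\quad c_0=1,\quad c_i=2(-1)^i\ \ (i\ge1).
\end{equation}
The second half of the next proof extends to trees the max--min strings of Hanin and Sellke \cite{hanin}.

\begin{lemma}\label{lem:degree}
If some vertex $v$ of a structure has in-degree or out-degree at least $q$, then the structure realizes $T_q$.
\end{lemma}

\begin{proof}
Fix a topological order of the vertices.

Suppose first that $v$ has parents $u_0,\dots,u_{q-1}$, listed in this order. For a vertex $u$ before $v$, let $i(u)$ be the largest $i$ such that $u_i$ equals or precedes $u$, and let $i(u)=0$ if there is none. Then $i(u)$ does not decrease along edges, and $i(s)=0$. The source supplies $\xi=(\xi-0)_+$. Since
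\[
\big((\xi-i')_+-(i-i')\big)_+=(\xi-i)_+\qquad(i'\le i),
\]
each neuron $u$ before $v$ can output $(\xi-i(u))_+$ by using any one of its parents. As $i(u_i)=i$, the vertex $v$ can form \eqref{saw}. This nonnegative function is then passed along a path to $o$.

Suppose next that $v$ has $q$ children, which we call marked. Pass $\xi$ along a path from $s$ to $v$. For each neuron after $v$ keep one outgoing edge. This gives a tree with root $o$ on the vertices after $v$. Number the marked vertices $0,\dots,q-1$ in depth-first order, each vertex being visited before the rest of its subtree. If the subtree of $u$ contains marked vertices, their numbers form an interval $\{a,\dots,b\}$, and if $u$ is marked, its own number is $a$.

We show, from the leaves to the root, that such a vertex $u$ can output
\[
g_u=\sum_{i=a}^bc_i(\xi-i)_+
\]
up to a sign and an additive constant. If $u$ is unmarked, or marked with $a=0$, then $g_u$ is an affine combination of the available inputs. If $u$ is marked with $a\ge1$, then $u\ne o$, and $u$ receives $\xi$ from $v$. It can therefore form
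\[
\psi=(-1)^a\Big(c_a(\xi-a)+\sum_{i=a+1}^bc_i(\xi-i)_+\Big).
\]
As a function of $\xi$, this has slopes $2,0,2,\dots$ and vanishes at $\xi=a$. Hence $\psi_+=(-1)^ag_u$. At the root we obtain $g_o=T_q$.
\end{proof}

To multiply such gains we cut the graph into an earlier and a later part. Call a vertex set $D$ \emph{initial} if $s\in D$, $o\notin D$, and $D$ contains all parents of its members. Let $X$ be a nonempty set of vertices outside $D$. We say that $D$ \emph{delivers} $T_q$ to $X$ if the parameters of the neurons in $D$ can be chosen so that, for every $v\in X$, the function $T_q$ is an affine combination of the outputs of the parents of $v$ in $D$. Let $\A_X$ be the structure formed by $X$, all descendants of $X$, the edges among these vertices, and a new source joined to each vertex of $X$.

\begin{lemma}\label{lem:deliver}
If an initial set delivers each of $T_1,T_2,T_4,\dots,T_{2^l}$ to $X$, then $S(\A)\ge2^lS(\A_X)$.
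\end{lemma}

\begin{proof}
No descendant of $X$ lies in the initial set. Given a net on $\A_X$ realizing $T_{q'}$, replace each edge from its source by the affine combination that equals $T_q$. This gives a net on $\A$ realizing $T_{q'}\circ T_q=T_{qq'}$. Every power of two up to $2^lS(\A_X)$ is such a product $qq'$.
\end{proof}

Let $\rho(v)$ be the number of paths from $v$ to $o$, with $\rho(o)=1$. It does not increase along edges, and it is the same in $\A$ and $\A_X$ at their common vertices. Define
\[
V_j=\{v\ne s:\ 2^j\le\rho(v)<2^{j+1}\},\qquad
H_j=\{v\in V_j:\ v\text{ has a parent outside }V_j\},
\]
and
\[
\Psi(\A)=\max_{j\ge0}2^{j/3}|H_j| .
\]
The following lemma is the main step. Beyond a level at which the maximum is attained, the graph widens too slowly to keep its paths apart, so many paths merge. Merging paths can fold the signal by Lemma \ref{lem:degree}, and we show that enough of these folds can be carried out on disjoint sets of neurons.

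\begin{lemma}\label{lem:potential}
Every structure satisfies $\Psi(\A)\le8S(\A)^{32}$.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. Choose $j$ attaining the maximum and put $M=|H_j|$.

\emph{Step 1: reduction.} The set $\{s\}\cup\bigcup_{i>j}V_i$ is initial. It delivers $T_1$ to $H_j$, since each of its neurons can copy one parent. Hence $S(\A)\ge S(\A_{H_j})$. Passing to $\A_{H_j}$ preserves $H_j$, removes $H_i$ for $i>j$, and can only shrink $H_i$ for $i<j$. It therefore preserves $\Psi$, and it does not increase the number of vertices. So we may assume that the children of $s$ are exactly the vertices of $H_j$. In particular,
\begin{equation}\label{manypaths}
P(\A)\ge2^jM .
\end{equation}
Lemma \ref{lem:degree} gives $S(\A)\ge M/2$. If $j\le5$, then $\Psi(\A)\le4M\le8S(\A)$ and we are done. This includes the base of the induction. From now on let $j\ge6$, and suppose for a contradiction that
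\begin{equation}\label{contra}
8S(\A)^{32}<2^{j/3}M .
\end{equation}

\emph{Step 2: exits.} The set $D=\{s\}\cup V_j\cup V_{j-1}\cup\dots\cup V_{j-5}$ is initial. Call $v$ an \emph{exit} if $v\notin D$ and $v$ has a parent in $D$. Every exit lies in $H_{j-r}$ for some $r\ge6$. Let $G_v$ be the union of the paths from $s$ to the exit $v$ whose other vertices lie in $D$. This is a structure with sink $v$. Let $m(v)$ be its number of paths, and $q(v)$ its largest in-degree or out-degree. Sorting the paths of $\A$ by their first vertex outside $D$ gives
\begin{equation}\label{exitsum}
P(\A)=\sum_{v\text{ exit}}m(v)\rho(v).
\end{equation}

If $q(v)=1$, then $m(v)=1$. In general, a path of $G_v$ is determined by its first neuron $u$, its last neuron $u'$, and a path from $u$ to $u'$. There are at most $q(v)$ choices for each of $u$ and $u'$. The number of paths from $u$ to $u'$ is at most $\rho(u)/\rho(u')<2^6$. Thus
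\begin{equation}\label{mult}
m(v)\le2^6q(v)^2 .
\end{equation}
Let $N_{r,l}$ be the number of exits $v\in H_{j-r}$ with $2^l\le q(v)<2^{l+1}$. By the choice of $j$,
\begin{equation}\label{first}
N_{r,l}\le|H_{j-r}|\le2^{r/3}M .
\end{equation}

\emph{Step 3: packing.} Fix $r\ge6$ and $l\ge1$ with $N_{r,l}>0$, and consider only the exits counted by $N_{r,l}$. A child $u$ of $s$ belongs to $G_v$ for fewer than $2^{r+1}$ of them. Indeed, each such $v$ accounts for at least $2^{j-r}$ paths from $u$ to $o$ that leave $D$ at $v$, while $\rho(u)<2^{j+1}$.

If $G_v$ and $G_{v'}$ share a neuron, then both contain all its ancestors, so they share a child of $s$. Moreover, $G_v$ contains fewer than $2^{l+1}$ children of $s$. Hence $G_v$ shares a neuron with fewer than $2^{r+l+2}$ of the graphs $G_{v'}$, itself included. A greedy choice yields a set $X$ of these exits with
\[
|X|\ge2^{-r-l-2}N_{r,l}
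\]
such that the graphs $G_v$, $v\in X$, have pairwise disjoint sets of neurons.

Applying Lemma \ref{lem:degree} to each of these graphs separately, we see that $D$ delivers $T_q$ to $X$ for every $q\le2^l$. The structure $\A_X$ has fewer vertices than $\A$, and $\Psi(\A_X)\ge2^{(j-r)/3}|X|$. The induction hypothesis, Lemma \ref{lem:deliver} and \eqref{contra} now give
\[
2^{(j-r)/3}\,2^{-r-l-2}N_{r,l}\le8S(\A_X)^{32}\le2^{-32l}\cdot8S(\A)^{32}<2^{-32l}\,2^{j/3}M .
\]
Thus $N_{r,l}\le2^{4r/3+2-31l}M$. Taking the geometric mean with \eqref{first}, we get
\begin{equation}\label{second}
N_{r,l}\le2^{5r/6+1-31l/2}M\qquad(l\ge1).
\end{equation}

\emph{Step 4: counting the paths.} An exit counted by $N_{r,l}$ has $\rho(v)<2^{j-r+1}$. It has $m(v)=1$ if $l=0$, and $m(v)\le2^{2l+8}$ otherwise, by \eqref{mult}. Insert \eqref{first} for $l=0$ and \eqref{second} for $l\ge1$ into \eqref{exitsum}. This yields
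\[
\frac{P(\A)}{2^jM}\le\sum_{r\ge6}2^{1-2r/3}+2^{10}\sum_{r\ge6}2^{-r/6}\sum_{l\ge1}2^{-27l/2}<0.34+0.41<1,
\]
which contradicts \eqref{manypaths}.
\end{proof}

\section{Proofs}\label{sec6}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Restrict a net on $\A$ to a segment, parametrized by a compact interval. All signals are bounded there. So the activation is a truncation, and a plain sum is a sum followed by a sufficiently wide truncation. Each edge leaving $s$ contributes an affine function. By induction along the graph, the output of a vertex $v\neq s$ is a formula whose number of leaves is the number of paths from $s$ to $v$. Lemma \ref{lem:formula} gives $B(\A)\le3P(\A)^{5/2}$.

If $\A$ realizes $T_q$, then $T_q((1+x^{(1)})/2)$ is the restriction to $\B$ of a net on $\A$, where $x^{(1)}$ is the first coordinate of $x$. Hence $S(\A)\le B(\A)$.

For the lower bound write $P=P(\A)$ and $S=S(\A)$. Every child of $s$ lies in some $H_j$ with $2^j\le P$. Therefore
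\[
P=\sum_{s\to v}\rho(v)\le\sum_{2^j\le P}2^{j+1}|H_j|\le2\Psi(\A)\sum_{2^j\le P}2^{2j/3}\le6\Psi(\A)P^{2/3}.
\]
By Lemma \ref{lem:potential}, $P^{1/3}\le48S^{32}$. If $P=1$ there is nothing to prove, since $S\ge1$. Otherwise some vertex has out-degree at least two, so $S\ge2$ by Lemma \ref{lem:degree}. Then $48\le S^6$, and $P\le S^{114}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
(i) The number of linear pieces is subadditive, and applying $\sigma$ multiplies it by at most $3$. Induction along the graph gives $B(\A)\le3^{L(\A)}P(\A)$.

For the other inequality, label each neuron by the largest number of neurons on a path ending at it. The labels lie in $\{1,\dots,L(\A)\}$ and increase along edges. At least $2^{-L(\A)}P(\A)$ paths from $s$ to $o$ visit the same set of labels. Their union is a layered structure, meaning that all edges join consecutive layers, with $s$ and $o$ forming the first and last layer. It therefore suffices to prove that a layered structure with $m$ hidden layers satisfies
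\begin{equation}\label{layered}
P(\A)\le\kappa^mS(\A)^{1+\varepsilon},\qquad \kappa=4\sum_{l\ge0}(l+2)2^{-l\varepsilon}.
\end{equation}

This is clear for $m=0$. Let $m\ge1$, let $D$ consist of $s$ and the first hidden layer, and let $\delta(v)$ be the in-degree of a vertex $v$ in the next layer. Then $P(\A)=\sum_v\delta(v)\rho(v)$. Put $\delta_l=(l+1)2^l$ and $Y_l=\{v:\delta(v)\ge\delta_l\}$, and suppose that $Y_l\ne\emptyset$.

Colour the neurons of the first hidden layer independently and uniformly with $0,\dots,2^l-1$. For $v\in Y_l$, the probability that its parents miss some colour is at most $2^le^{-l-1}\le1/2$. So for some colouring, the set $X\subseteq Y_l$ of vertices whose parents show all colours satisfies
\[
P(\A_X)=\sum_{v\in X}\rho(v)\ge\frac12\sum_{v\in Y_l}\rho(v).
\]
For $q\le2^l$, let each neuron of colour $i$ output $(qt-i)_+$. By \eqref{saw}, $D$ delivers $T_q$ to $X$. Since $\A_X$ is layered with $m-1$ hidden layers, induction and Lemma \ref{lem:deliver} give
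\[
\sum_{v\in Y_l}\rho(v)\le2\kappa^{m-1}\big(2^{-l}S(\A)\big)^{1+\varepsilon}.
\]
Finally $P(\A)\le\sum_{l\ge0}\delta_{l+1}\sum_{v\in Y_l}\rho(v)$, which proves \eqref{layered}. We may take $C_\varepsilon=2\kappa$.

(ii) For $k=0$ take the single edge $s\to o$. On $[0,1]$ we have
\[
T_3(y)=3y-2[3y-1]_0^1,\qquad [z]_0^1=1-(1-z_+)_+ .
\]
Take two copies of the structure for $T_{3^k}$ with a common source, and turn their sinks into neurons. Join the first to a new sink directly, and the second through two further neurons in series. This tree structure realizes $T_3\circ T_{3^k}$. The number of paths doubles, the depth grows by three, and the size $e_k$ satisfies $e_{k+1}=2e_k+4$. Hence $e_k=5\cdot2^k-4$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:bern} and \ref{cor:sep}]
The variation of a net $\mathcal N$ along a chord of $\B$ is at most $2B(\A)\|\mathcal N\|_{L^\infty(\B)}$. Integrating over the chords parallel to each axis gives the upper bound for $\beta(\A)$.

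Let $S=S(\A)$. The net $T_S((1+x^{(1)})/2)$ has uniform norm $1$ on $\B$ and a gradient of length $S/2$ almost everywhere, which gives the lower bound. A net at distance less than $1/2$ from it takes values alternately below and above $1/2$ at $S+1$ points of a diameter, and so has at least $S$ pieces there. Under the hypothesis of Corollary \ref{cor:sep}, Theorem \ref{thm:main} gives $S>B(\A')$.
\end{proof}

The next two lemmas translate bounds on $B$ and $S$ into statements about rates. They follow the usual pattern of nonlinear approximation \cite{dl,gknv}.

\begin{lemma}\label{lem:inverse}
Suppose that $B(\A)\le C|\A|^\lambda$ on $\FA$, with $\lambda\ge1$. If $E_n(f)_p=\mathcal O(n^{-\theta})$ and $\mu:=1/\tau-1/p>\theta/\lambda$, then $\omega_2(f,h)_\tau=\mathcal O(h^{\theta/\lambda})$.
\end{lemma}

\begin{proof}
Since $\lambda\ge1$, every element of $\mathcal H_n(\FA)$ has at most $Cn^\lambda$ kinks on each chord. Choose $F_k\in\mathcal H_{2^k}(\FA)$ with $\|f-F_k\|_p=\mathcal O(2^{-k\theta})$. Put $G_0=F_0$ and $G_k=F_k-F_{k-1}$. Then $f=\sum_kG_k$ in $L^p$, and $\|G_k\|_p=\mathcal O(2^{-k\theta})$.

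Let $0<\|y\|_2\le h\le1$. We have $\Delta_y^2G_k(x)=0$ unless the segment from $x$ to $x+2y$ contains a kink of the restriction of $G_k$ to the corresponding chord. By Fubini's theorem, such points $x$ form a set of measure $\mathcal O(\min\{1,2^{k\lambda}h\})$. H\"older's inequality gives
\[
\|\Delta_y^2G_k\|_{L^\tau(\Omega_y)}\le C'\,2^{-k\theta}\min\{1,2^{k\lambda}h\}^\mu .
\]
Because $\lambda\mu>\theta$, these bounds increase geometrically until $2^{k\lambda}h$ reaches $1$, and decrease geometrically afterwards. The largest is $\mathcal O(h^{\theta/\lambda})$. Summing their $\min\{\tau,1\}$-th powers completes the proof.
\end{proof}

\begin{lemma}\label{lem:counter}
Let $1\le\theta_1\le\theta_2\le\cdots$ and $\lambda_k\ge\theta_k$. Suppose that, for each $k$, the family $\FA$ contains structures $\A$ of arbitrarily large size that realize some $T_q$ with $q\ge|\A|^{\lambda_k}$. Then there are $f\in C(\B)$ and $h_k\to0$ with the following properties. For each $k$, $E_n(f)_\infty=\mathcal O(n^{-\theta_k})$. For each $\tau>0$, there is a $c_\tau>0$ such that
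\[
\omega_2(f,h_k)_\tau\ge c_\tau h_k^{\theta_k/\lambda_k}\qquad\text{for all large }k .
\]
\end{lemma}

\begin{proof}
Choose successively structures of sizes $n_k$ realizing $T_{q_k}$, where
\[
q_k\ge n_k^{\lambda_k},\qquad n_k\ge10n_{k-1},\qquad q_k\ge k(q_1+\dots+q_{k-1}).
\]
Put $a_k=n_k^{-\theta_k}$, so that $a_{k+1}\le a_k/10$, and define
\[
f(x)=\sum_{k\ge1}a_kT_{q_k}(t),\qquad t=(1+x^{(1)})/2 .
\]
If $2n_{k-1}\le n<2n_k$, the sum of the first $k-1$ terms belongs to $\mathcal H_n(\FA)$. Hence $E_n(f)_\infty\le2a_k\le2(n/2)^{-\theta_k}$, which proves the first property.

Let $h_k=2/q_k$ and $y=(h_k,0,\dots,0)$. Since $T_q(t+1/q)=1-T_q(t)$, the second difference of the $k$-th term is $a_k(4T_{q_k}(t)-2)$. Its modulus is at least $a_k$ on half of each period. The later terms contribute at most $2a_k/9$. The second differences of the earlier terms vanish outside a set of measure $\mathcal O((q_1+\dots+q_{k-1})/q_k)=\mathcal O(1/k)$. So for large $k$ we have $|\Delta_y^2f|\ge a_k/2$ on at least a third of the ball. It remains to note that $a_k\ge q_k^{-\theta_k/\lambda_k}\ge h_k^{\theta_k/\lambda_k}/2$.
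\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Part (i) and the upper bounds in (ii) and (iv) follow from Theorem \ref{thm:main} and Lemma \ref{lem:inverse} with $\lambda=5a/2$. In (iii), Theorem \ref{thm:small}(i) gives $B(\A)=\mathcal O(|\A|^\lambda)$ for every $\lambda>\pi(\FA)$. Hence $\Lambda_p(\FA)\le\pi(\FA)$.

For the lower bounds, apply Lemma \ref{lem:counter} with $\theta_k=1$ and $\lambda_k=\lambda\ge1$. It shows that $\Lambda_p(\FA)\ge\lambda$ whenever $\FA$ contains arbitrarily large structures realizing some $T_q$ with $q\ge|\A|^\lambda$.

There are only finitely many structures of each size, up to isomorphism. So if $1\le a<\pi(\FA)$, then $\FA$ contains arbitrarily large structures with $P(\A)\ge|\A|^a$. By Theorem \ref{thm:main}, they satisfy $S(\A)\ge|\A|^{a/114}$. Under the hypothesis of (iii), Theorem \ref{thm:small}(i) gives $S(\A)\ge|\A|^{a-o(1)}$. Together with the trivial bound $\Lambda_p\ge1$, this proves the lower bounds in (ii) and (iii). For (iv), Theorem \ref{thm:small}(ii) allows every $\lambda$ with $1\le\lambda<\log_23$.
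\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dilemma}]
(I) The loss is finite by Theorem \ref{thm:inverse}. On a diameter of $\B$, an element of $\mathcal H_n(\FA)$ has $\mathcal O(n^{5a/2})$ pieces. It is therefore affine on an interval of length $\ell\ge c'n^{-5a/2}$. The uniform error of an affine approximation to $t^2$ on that interval is at least $\ell^2/8$.

(II) By Theorem \ref{thm:main}, for every $k$ the family contains arbitrarily large structures with $S(\A)\ge|\A|^k$. Lemma \ref{lem:counter} with $\theta_k=k$ and $\lambda_k=k^2$ provides the function $f$.

For $Q$ we use the identity $t-t^2=\sum_{j\ge1}4^{-j}T_{2^j}(t)$ on $[0,1]$, which is the basis of Yarotsky's square gate \cite{yarotsky}. It gives
\[
Q(x)=d-4\sum_{i=1}^d\sum_{j\ge1}4^{-j}\,T_{2^j}\Big(\frac{1+x^{(i)}}2\Big),\qquad x\in\B .
\]
Fix $k\ge1$ and take $\A\in\FA$ with $S:=S(\A)\ge|\A|^k$ and $S\ge2$. Each term with $2^j\le S$ is a net on $\A$, and the constant $d$ can be absorbed into an output bias. Hence $E_n(Q)_\infty\le2dS^{-2}$ for $n=d|\A|\log_2S$. Consequently
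\[
n^kE_n(Q)_\infty\le2d\,(d\log_2S)^kS^{-1},
\]
which tends to zero as $|\A|\to\infty$.
\end{proof}

\end{document}
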